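# The Edge of Linear Weak Learners on Random Hyperplane Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex body in $\mathbb{R}^d$ is cut by $k$ random hyperplanes into $M=\Theta(k^d)$ regions, adjacent regions receive opposite labels, and $m$ points are sampled uniformly. We study the edge of the sample: the correlation with the labels that a linear classifier can achieve under the least favorable weighting of the points. For every fixed $d\ge2$ we determine the edge, with probability tending to one and up to factors polylogarithmic in $km$, over the whole range of $k$ and $m$. In the plane it is $\max\{m^{-3/4},(km)^{-1/2},k^{-2}\}$. In general it is $m^{-(d+1)/(2d)}$ until $m$ reaches $M$, then follows an explicit piecewise power law, and levels off at $1/M$ when $m=M^{\Theta(\log d)}$. As a consequence, AdaBoost with an exact linear weak learner attains error $(M/m)^{1/3}$ or less in this model, up to polylogarithmic factors.

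## 1 Introduction

The guarantees for boosting [5, 13] depend on a weak learner that beats random guessing however the sample is weighted. The size of its advantage is usually an assumption. Mannor and Meir [8] set out to derive it from the geometry of the data when the weak classifiers are linear. They proved that an advantage of order $1/m$ is available on any $m$ distinct points, and one of order $1/M$ on a line divided into $M$ intervals. For $M$ convex regions in $\mathbb{R}^d$ they conjectured a law of the form $M^{-l(d)}$. To test it they used partitions by random hyperplanes with alternating labels, and a planar simulation suggested $l=3$. That simulation used one fixed weighting, whereas boosting depends on the worst one.

Later work approached the question through geometric discrepancy. Mannor and Meir [9] obtained useful advantages under geometric conditions on the data set. Alon, Gonen, Hazan and Moran [1] showed that the best advantage that $m$ points can guarantee for arbitrary labels is of order $m^{-(d+1)/(2d)}$; see also [4]. These results do not determine the advantage on a random partition, where the two classes touch and the labels are far from arbitrary.

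We determine it here, up to polylogarithmic factors, in every fixed dimension $d\ge2$ and at every sample size. On large samples the conjectured law holds in this model with $l(d)=1$. The way to that limit passes through several power laws: there are three regimes in all in the plane, and four in space. We also obtain a convergence rate for AdaBoost that becomes useful as soon as the sample outnumbers the regions by a polylogarithmic factor. Finally, we show that uniform weights give the exponent $1/2$, so that they substantially overstate what is available to boosting.

The main difficulty is to find a weighting that defeats all linear classifiers. The labels depend on only $dk$ parameters, so they cannot be treated as independent. Nor can we choose their signs, as one does in discrepancy theory. We place small alternating patterns of weight at the vertices of the partition and prove that their effects cancel.

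## 2 The Edge on a Random Partition

Fix $d\ge2$ and a convex body $\Omega\subset\mathbb{R}^d$ of diameter $1$ that contains the ball of radius $2r_0>0$ about the origin. A *random hyperplane* is the zero set of $\ell(x)=n\cdot x-t$, where $(n,t)$ is uniform among the pairs in $S^{d-1}\times\mathbb{R}$ whose zero set meets $\Omega$. For a fixed point $x$ and a fixed unit vector $e$, the events $|\ell(x)|\le a$ and $|n\cdot e|\le a$ each have probability $O(a)$.

Draw $k\ge d$ independent hyperplanes and put $f=\prod_{j=1}^k\operatorname{sgn}\ell_j$. Draw $m\ge2$ independent uniform points $x_i\in\Omega$, with labels $y_i=f(x_i)$. Let $H$ be the class of functions $\operatorname{sgn}(w\cdot x+b)$ with $|w|=1$ and $|b|\le2$. On $\Omega$ it contains every linear classifier, including the constants. The *edge* is

$$\Gamma=\min_{P}\max_{h\in H}\sum_iP_iy_ih(x_i)=\max_{v\in\operatorname{co}(H)}\min_i y_iv(x_i),\tag{1}$$

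where $P$ ranges over probability vectors and the equality is the minimax theorem. Thus $\frac12-\frac\Gamma2$ is the smallest error that can be guaranteed for every weighting.

Write $L=\ln(km)$. The letters $c,C$ denote positive constants depending only on $d$ and $\Omega$. We write $X\lesssim Y$ for $X\le L^CY$, and $X\approx Y$ if also $Y\lesssim X$. In the proofs we may assume that $L$ exceeds a large constant.

**Definition 1** *Let $\kappa(t)=-t$ for $t\le0$ and $\kappa(t)=\min(2t,1)$ for $t\ge0$. For $u\in[0,\infty)^d$ put*

$$A_u(s)=s+\sum_{l=1}^d\kappa(u_l-s),\qquad A(u)=\min_{s\ge-1}A_u(s),\qquad B_u(z)=z+\sum_{l=1}^d(z-u_l)_+ .$$

*For $\lambda\ge0$ put*

$$F(\lambda)=\max\Big\{\min\big(A(u),B_u(z)\big):\ u\in[0,\infty)^d,\ z\ge0,\ \sum_l\max(u_l,z)\le\lambda\Big\}.$$

*Finally, let*

$$N=\begin{cases}m^{(d+1)/(2d)}&\text{if } m\le k^d,\\ k^{(d+1+F(\lambda))/2}&\text{if } m=k^{d+\lambda},\ \lambda\ge0.\end{cases}$$

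The vector $u$ describes points at distances $k^{-1-u_l}$ from their $d$ nearest hyperplanes. A vote can fit such points by following the shape of $f$, at a price measured by $A$, or by memorizing them, at a price measured by $B$. The most expensive points decide the edge.

**Theorem 1** *For every fixed $d\ge2$ and all $k\ge d$, $m\ge2$, with probability at least $1-C/L$ over the hyperplanes and the sample, $\Gamma\approx1/N$.*

The two inequalities are proved in Sections 3 and 4. We first examine the exponent.

**Lemma 1**

*(a) $A(u)=\min\{d-1,A_u(u_1),\dots,A_u(u_d)\}$.*

*(b) $\min\{d-1,\frac\lambda d\}\le F(\lambda)\le\min\{d-1,\frac{2(d+1)}{3d}\lambda\}$. Moreover, $0\le F(\lambda)-F(\lambda')\le\lambda-\lambda'$ for $\lambda'\le\lambda$.*

*(c) Some feasible $(u,z)$ has $A(u)\ge F(\lambda)=B_u(z)$ and satisfies, for every integer $i\ge0$,*

$$i(z+1-i)+\sum_l(z-i-u_l)_+\le\sum_l(z-u_l)_+ .\tag{2}$$

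**Proof** (a) The function $A_u$ is concave between consecutive members of $\{-1,u_1,\dots,u_d\}$ and increases after the last. Also $A_u(-1)=d-1$.

(b) For the lower bound take $u_l=z=\lambda/d$. For the upper bound, any feasible pair satisfies $A(u)\le A_u(0)\le2\sum u_l$ and $B_u(z)\le z+\lambda-\sum u_l\le\frac{d+1}d\lambda-\sum u_l$. Combine these with weights $1/3$ and $2/3$. Clearly $F$ is nondecreasing. Scaling $(u,z)$ by $\lambda'/\lambda$ and using (a) gives $F(\lambda')\ge(\lambda'/\lambda)F(\lambda)$. The last claim follows because $F(\lambda)\le\lambda$.

(c) Take a maximizer with the least value of $\sum u_l$, ordered so that $u_1\le\dots\le u_d$. We claim that $u_j\le j-1$ for all $j$. Otherwise take the first $j$ that violates this, and lower $u_j$ by a small $t>0$. Feasibility is preserved, and $B_u(z)$ does not decrease. Neither does $A_u(u_i)$ for $i\ne j$, since $u_j-u_i>1$ for $i<j$ and $u_j\le u_i$ for $i>j$.

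Let $r$ be the number of $i>j$ with $u_i<u_j+\frac12$. The remaining value $A_u(u_j)$ changes by $(2r-j)t$. If this change is negative, then $r\le(j-1)/2$, and the new value is still at least

$$(j-1)+\tfrac12j(j-1)+(d-j-r)\ge d-1 .$$

By (a) we have found a maximizer with a smaller sum, which proves the claim.

Now decrease $z$ until $B_u(z)=F(\lambda)$. Then $z\le d-1$, and (2) follows from

$$\sum_j\min\{i,(z-u_j)_+\}\ge\sum_{j=1}^d\min\{i,(z+1-j)_+\}=\sum_{r=0}^{i-1}(z-r)_+\ge i(z+1-i).\qquad∎$$

**Corollary 1** *In dimensions two and three, respectively,*

$$N=\min\{m^{3/4},\ (km)^{1/2},\ k^2\},\qquad N=\min\{m^{2/3},\ k^{5/7}m^{3/7},\ k^{10/9}m^{1/3},\ k^3\}.$$

*In every dimension $N\le k^d$, with equality exactly when $m\ge k^{s_d}$. Here $s_2=3$, $s_3=17/3$, and $s_d=\Theta(d\log d)$ as $d\to\infty$.*

**Proof** For $d=2$, Lemma 1(b) gives $F\le\min(1,\lambda)$. This value is attained by $u=(0,F/2)$ and $z=F/2$.

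For $d=3$, the preceding proof allows us to take $0=u_1\le u_2\le u_3$. The condition $A_u(u_2)\ge F$ forces $u_2\ge(F-1)_+/2$ and $u_3\ge F/2$. These least values do give $A(u)\ge F$ when $F\le2$, and $B_u(z)=F$ at $z=(F+u_2)/3$. So the least $\lambda$ achieving $F$ is $7F/6+(F-1)_+/3$, which gives the formula.

For general $d$, suppose $A(u)=d-1$ with $u$ nondecreasing. Put $u_0=0$ and let $\bar u_j$ be the mean of $u_0,\dots,u_j$. The condition $A_u(u_j)\ge d-1$ implies $j(u_j-\bar u_{j-1})\ge j-1$, that is, $\bar u_j-\bar u_{j-1}\ge\frac{j-1}{j(j+1)}$. Hence $\lambda\ge\sum u_j\ge(d+1)(\ln d-O(1))$.

Conversely, take $u_j=2\lfloor\log_2j\rfloor$ and $z=u_d+1$. Then $A_u(0)=d-1$, and $A_u(2t)\ge2^{t+1}+(d+1-2^{t+1})_+\ge d+1$ for $1\le t\le\log_2d$. Also $B_u(z)\ge d+1$. So $F(dz)=d-1$, and $dz=O(d\log d)$. ∎

We will need two published results. First, any $n$ points in $\mathbb{R}^d$ admit signs $\chi_i$ such that $|\sum_i\chi_ih(x_i)|\le Cn^{1/2-1/(2d)}$ for every linear classifier $h$ [11]. Second, suppose a class of real functions has fat-shattering dimension at most $\phi\ge1$ at scale $\theta/32$. Then with probability $1-\delta$, each member that is at least $\theta$ on the whole sample is nonpositive with probability at most $C(\phi\ln^2(2m)+\ln(1/\delta))/m$ [3, 14]. The use of discrepancy in the next lemma follows [1].

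**Lemma 2** *Fix $f$, $\tau\in\mathbb{R}$ and $\theta\in(0,2]$. With probability at least $1-e^{-L^2}$, every $v\in\operatorname{co}(H)$ with $\min_iy_iv(x_i)\ge\tau+\theta$ satisfies*

$$\mathbf P[f(X)v(X)\le\tau]\lesssim\theta^{-2d/(d+1)}/m .$$

**Proof** If $\operatorname{co}(H)$ shatters $n$ points at scale $\theta$, there are $v,v'$ with $\chi_i(v-v')(x_i)\ge2\theta$ for all $i$. Summing gives $n\le C\theta^{-2d/(d+1)}$. Multiplying by $f$ and subtracting $\tau$ does not change the fat-shattering dimension. ∎

## 3 Construction of a Large-Margin Vote

Let $\|g\|$ be the infimum of the total masses of the measures $\mu$ on $H$ for which $g=\int h\,d\mu(h)$ on $\Omega$. If $y_ig(x_i)\ge1$ for all $i$, then $\Gamma\ge1/\|g\|$. We build such a $g$ from smooth bumps. The following estimate is a rescaled form of the Fourier and Radon bounds for shallow networks [2, 10].

**Lemma 3** *Let $|\cdot|_*$ be any Euclidean norm on $\mathbb{R}^d$, and let $\Lambda\ge1$. Suppose that $g$ is smooth and that its support has diameter at most $\Lambda$ and is covered by $K$ unit balls, both in this norm. If the derivatives of $g$ of orders $0,\dots,d+1$ are bounded by $C$ in orthonormal coordinates for this norm, then $\|g\|\le C'\sqrt{\Lambda K}$.*

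**Proof** Affine maps preserve linear classifiers. We may therefore assume that the norm is the standard one and that the origin is in the support. Fourier inversion in polar coordinates gives $g(x)=c\int_{S^{d-1}}G_\omega(\omega\cdot x)\,d\omega$, where $\widehat{G_\omega}(r)=|r|^{d-1}\hat g(r\omega)$. Since $G_\omega$ vanishes at infinity, $G_\omega(t)=\frac12\int G'_\omega(\tau)\operatorname{sgn}(t-\tau)\,d\tau$. Hence $\|g\|\le C\int\|G_\omega'\|_1d\omega$. By Cauchy–Schwarz,

$$\|G'_\omega\|_1^2\le C\big(\Lambda\|G'_\omega\|_2^2+\Lambda^{-1}\|tG'_\omega\|_2^2\big).$$

By Plancherel, the integral of the right side over $\omega$ is at most

$$C\Lambda\int|\xi|^{d+1}|\hat g|^2\,d\xi+C\Lambda^{-1}\int\big(|\xi|^{d-1}|\hat g|^2+|\xi|^{d+1}|\nabla\hat g|^2\big)d\xi\le C\Lambda K.\qquad∎$$

For a point $x$, take the distance to its $l$-th nearest hyperplane, truncate it at $1/k$, and round up to a number $a_l=2^{-j}/k$ with $j\ge0$ an integer. We call $a=(a_1\le\dots\le a_d)$ the *type* of $x$ and write $a_l=k^{-1-u_l}$. The index $l$ is *active* if $a_l<1/k$. The $l$-th distance is always at least $a_l/2$, and it is at most $a_l$ when $l$ is active.

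**Lemma 4** *For each type $a$ there is a function $g_a$ such that $fg_a\ge0$ everywhere, $fg_a\ge1$ at the sample points of type $a$, and $\mathbf E\|g_a\|\le Ck^{(d+1+A(u))/2}$.*

**Proof** The idea is to multiply each bump by the equations of the hyperplanes that cross it. Fix $\rho\le a_d$ and $i\ge0$ such that the indices $1,\dots,i$ are active and $a_1,\dots,a_i\le\rho$. For an ordered $i$-tuple $I$ of hyperplanes, let $S_I$ be the set of sample points of type $a$ whose $i$ nearest hyperplanes are $I$, in that order. Define

$$|x|_*^2=\frac{|x|^2}{\rho^2}+\sum_{l\le i}\frac{(n_{I_l}\cdot x)^2}{a_l^2}.$$

In this norm $S_I$ has diameter at most $C/\rho$. Choose a maximal $\frac14$-separated subset of $S_I$, and let $K_I$ be its size.

Around each chosen point take a smooth bump $\varphi\ge0$ that equals $1$ on the $*$-ball of radius $\frac14$ and is supported on the $*$-ball of radius $\frac13$. The latter ball has Euclidean radius less than $a_d/2$, so fewer than $d$ hyperplanes meet it. Form

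$$\pm\,\varphi\prod_{l\le i}\frac{\ell_{I_l}}{a_l}\prod_j\frac{\ell_j}{\rho},$$

where $j$ ranges over the hyperplanes outside $I$ that meet the ball. One choice of sign makes the product of this function with $f$ nonnegative.

Let $g_I$ be the sum of these $K_I$ functions. Their supports have bounded overlap, and each affine factor has bounded value and bounded $*$-gradient on the support. Lemma 3, applied either to the sum or to each term, gives

$$\|g_I\|\le C\min\{\sqrt{K_I/\rho},\,K_I\}.$$

The lower bounds on the ordered distances give $fg_I\ge c\prod_{l>i}\min(1,a_l/\rho)$ on $S_I$. Let $g_a$ be $\sum_Ig_I$ divided by this last quantity.

It remains to count the bumps. For each $I$, the $*$-balls of radius $\frac18$ around the chosen points have disjoint interiors. The quadratic form above has determinant at most $\rho^{-2d}\prod_{l\le i}(1+\rho^2/a_l^2)$, so each ball has volume at least $c\rho^{d-i}\prod_{l\le i}a_l$. A point of such a ball is within $2a_l$ of $I_l$ for $l\le i$. It is also within $2\max(a_l,\rho)$ of a further, distinct hyperplane for each active $l>i$. The expected total volume is therefore at most $C\prod_{l\le i}ka_l\prod_{l>i}k\max(a_l,\rho)$, and

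$$\mathbf E\sum_IK_I\le Ck^d\prod_l\max(1,a_l/\rho).$$

Taking $\rho=a_d$ and $i=\#\{l:a_l<a_d\}$ gives $\mathbf E\|g_a\|\le Ck^d$. Alternatively take $\rho=a_j$ and $i=\#\{l:a_l<\rho/\sqrt k\}$. Cauchy–Schwarz over the at most $k^i$ tuples gives

$$(\mathbf E\|g_a\|)^2\le\frac{Ck^{d+i}}\rho\prod_l\max(1,a_l/\rho)\prod_{l>i}\max(1,\rho/a_l)^2=Ck^{d+1+A_u(u_j)} .$$

By Lemma 1(a), the best of these choices proves the claim. ∎

**Proof of the lower bound in Theorem 1** Except with probability $C/(km)$, every sample point is at least $(km)^{-2}$ away from all hyperplanes and all other sample points. So only $O(L^d)$ types and $O(L)$ dyadic distances need to be considered.

Any subset $E$ of the sample can be memorized as follows. For dyadic $\delta$, let $m_\delta$ count the points of $E$ whose nearest neighbor in $E$ is at distance in $[\delta,2\delta)$, using distance $1$ if $E$ is a singleton. Put a bump of radius $\delta/3$ and height $y_i$ at each such point. All these supports are disjoint. Their sum $g_E$ fits the labels on $E$, has $|g_E|\le1$, and by Lemma 3 satisfies

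$$\|g_E\|\le C\sum_\delta\sqrt{m_\delta/\delta}.\tag{3}$$

We always have $m_\delta\le C\delta^{-d}$ and $\mathbf Em_\delta\le Cm^2\delta^d$. If $m\le k^d$, take $E$ to be the whole sample. Then $\mathbf Em_\delta/\delta\le Cm^{(d+1)/d}$, and Markov's inequality finishes this case.

Now let $m=k^{d+\lambda}$ and $F=F(\lambda)$. Call a type *hard* if $A(u)>F$, and let $E$ consist of the points of hard types. The function $g=g_E+2\sum_{a\text{ not hard}}g_a$ has $y_ig(x_i)\ge1$ on the whole sample. By Lemma 4, (3) and Markov's inequality, it suffices to prove

$$\mathbf Em_\delta/\delta\lesssim k^{d+1+F}.\tag{4}$$

This is clear for $\delta\ge1/k$, so let $\delta=k^{-1-z}$ with $z\ge0$.

The expected number of points of type $a$ is at most $Cm_a$, where $m_a=m\prod_lka_l$. To count close pairs, put $\pi(\alpha)=\alpha\min(1,\alpha/\delta)$ and fix two points at distance at least $\delta$. A random hyperplane passes within $\alpha$ of the first and within $\alpha'$ of the second with probability at most

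$$C\min(\alpha,\alpha')\min\{1,\max(\alpha,\alpha')/\delta\}\le C\sqrt{\pi(\alpha)\pi(\alpha')} .$$

For a hyperplane required to pass near only one of the points, we use $k\alpha\le\sqrt{k\pi(\alpha)}$, which holds for $\alpha\le1/k$. There are boundedly many ways in which the active indices of the two points can share hyperplanes, and $k\pi(1/k)=1$. So the expected number of pairs of types $a,a'$ at distance in $[\delta,2\delta)$ is at most $C\sqrt{W_aW_{a'}}$, where

$$W_a=m^2\delta^d\prod_lk\pi(a_l)=m_ak^{D(z)},\qquad D(z)=\lambda-\sum_l\max(u_l,z).$$

A point is the nearest neighbor of boundedly many others. Points of type $a$ whose nearest neighbor has type $a'$ therefore contribute at most $C\min\{m_a,m_{a'},\sqrt{W_aW_{a'}}\}$ to $\mathbf Em_\delta$. Choosing whichever of the two types has the larger $W$, we get

$$\mathbf Em_\delta/\delta\lesssim\max_{a\text{ hard}}k^{d+1+\Psi(z)},\qquad\Psi(z)=z+\lambda-\sum_lu_l+\min\{0,D(z)\}.$$

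Suppose first that $\sum u_l\le\lambda$, and let $z^*$ be the largest zero of $D$. Then $\Psi$ increases up to $z^*$. Afterwards $D$ has slope at most $-1$, so $\Psi$ does not increase. Hence $\Psi\le\Psi(z^*)=B_u(z^*)$. This is at most $F$, since $(u,z^*)$ is feasible and $A(u)>F$.

If instead $\sum u_l>\lambda$, then $\Psi(z)\le z+\min(0,\lambda-dz)\le\lambda/d$. The existence of a hard type implies $F<d-1$, so $\lambda/d\le F$ by Lemma 1(b). This proves (4). ∎

## 4 Construction of a Hard Distribution

We first construct a signed measure that has the sign of $f$ and is nearly orthogonal to every linear classifier. We then transfer it to the sample. Since $N\le k^d$ and $\Gamma\le1$, we may assume $k\ge L^7$.

Fix $u\in[0,\infty)^d$ with $k^{u_l}\le m$, and in this section put $a_l=k^{-1-u_l}/L$. Form $d$ disjoint groups of $\lfloor k/d\rfloor$ hyperplanes. Let $I$ range over the $d$-tuples having their $l$-th member in the $l$-th group. Call $I$ *admissible* if the determinant of its normals is at least $\frac12$ in absolute value and its vertex $v_I$ satisfies $|v_I|\le r_0$.

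The basis dual to the normals of an admissible tuple consists of vectors of length at most $2$. In the coordinates $t_l=\ell_{I_l}(x)/a_l$, the box $Q_I=\{\max_l|t_l|\le1\}$ therefore lies within $r=2d/(kL)$ of $v_I$. Call an admissible $I$ *clean* if no other hyperplane passes within $2r$ of $v_I$. Clean boxes are disjoint.

By the bounded differences inequality, there are at least $ck^d$ admissible tuples with probability $1-e^{-ck}$. The expected number of them that are not clean is $O(k^d/L)$. So there are at least $ck^d$ clean tuples with probability $1-C/L$.

Let $\psi(t)$ be the positive multiple of $t(1-t^2)_+^d$ for which $\int|\psi|=1$. Let $\sigma_I$ be the signed measure $\prod_l\psi(t_l)\,dt$ on $Q_I$, and define

$$\sigma=\sum_{I\text{ admissible}}s_I\sigma_I,\qquad s_I=\prod_{j\notin I}\operatorname{sgn}\ell_j(v_I)\,\mathbf 1\{|\ell_j(v_I)|>2r\}.$$

Only clean tuples contribute. Thus $\sigma$ has the sign of $f$, and its total variation is the number of clean tuples.

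Fix $h=\operatorname{sgn}(w\cdot x+b)$. In the coordinates of an admissible $I$, write $w\cdot x+b=b_0+\sum_lb_lt_l$. Put $b_*=\max_{l\ge1}|b_l|$ and $\beta_l=|b_l|/b_*$. We say that $h$ *touches* $I$ if $|b_0|\le db_*$. Otherwise $h$ is constant on $Q_I$ and $\sigma_I(h)=0$. In all cases

$$|\sigma_I(h)|\le C\prod_l\beta_l .\tag{5}$$

To see this, integrate first over a coordinate with $\beta_l=1$. The result is a fixed $C^d$ function, with bounded derivatives, of an affine form whose coefficients are $\pm\beta_l$. Since $\int\psi=0$, we may then integrate by parts once in each remaining coordinate.

Given $z\ge0$, let $q$ be the largest power of two not exceeding $k^{\sum_l(z-u_l)_+}$. Define

$$\varepsilon_I=\min\Big\{\max_l\beta_l/q_l:\ q_1,\dots,q_d\text{ powers of two},\ q_l\ge1,\ \prod_lq_l\le q\Big\}.$$

This number will bound the fraction of the best grid on $Q_I$ that is cut by the boundary of $h$.

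**Lemma 5** *For fixed $h$, each of the following holds with probability at least $1-e^{-L^4}$, the second provided that $(u,z)$ satisfies (2):*

$$\sum_{I\text{ touched}}\prod_l\beta_l^2\lesssim k^{d-1-A(u)},\qquad\sum_{I\text{ touched}}\varepsilon_I\lesssim1+k^{d-1-z}.$$

**Proof** We use the moment method for upper tails, as in [7]. Both sums have the form $Z=\sum_IZ_I$, where $Z_I\in[0,1]$ depends only on the hyperplanes in $I$. For $J\subseteq\{1,\dots,d\}$, let $Z_J^*$ be $k^{d-|J|}$ times the supremum of the conditional expectation of $Z_I$ given the hyperplanes in positions $J$.

Expand $Z^p$ one factor at a time, classifying each new tuple by the positions at which it reuses earlier hyperplanes. This gives $\mathbf EZ^p\le((p+1)^d\max_JZ_J^*)^p$. With $p=\lceil L^4\rceil$, Markov's inequality reduces the lemma to bounding $Z_J^*$. When $|J|=d$ we have $Z_J^*\le1$, which suffices.

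Let $|J|=i<d$, and denote the normals of $I$ by $n_1,\dots,n_d$. Let $G$ be the length of the component of $w$ orthogonal to the fixed normals, and put $\rho=\min(1,b_*/G)$, with $\rho=1$ if $G=0$. Write $w=\sum_lw_ln_l$, so that $b_l=a_lw_l$. For $l\notin J$ the dual basis gives $|w_l|\le2G$, and hence

$$\beta_l\le2\min(1,a_l/\rho)\qquad(l\notin J).\tag{6}$$

Some $j\notin J$ has $|w_j|\ge G/d$, so that $\rho\ge a_j/d$. In particular $\rho$ lies in one of $O(L)$ dyadic intervals.

We claim that for $0<\varrho\le1$, given the fixed hyperplanes,

$$\mathbf P[h\text{ touches }I,\ \rho\le\varrho]\le C\varrho\prod_{l=1}^d\min(1,\varrho/a_l).\tag{7}$$

We may assume $\varrho<1$, so that $b_*\le\varrho G$. By a union bound, fix the index $j$ above and condition on all hyperplanes of $I$ except the $j$-th. They meet in a line, with unit direction $e$. On the event in question, $|n_j\cdot e|\ge\frac12$ and $|w\cdot e|\ge G/(2d)$. Moreover,

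$$\frac{n_j}{n_j\cdot e}=\frac{w-\sum_{l\ne j}w_ln_l}{w\cdot e}.$$

On the right, the coefficient of $n_l$ is at most $2d\varrho/a_l$ in absolute value. The left side has length at most $2$, so this coefficient is also confined to an interval of bounded length. Thus $n_j$ lies in a set of measure at most $C\prod_{l\ne j}\min(1,\varrho/a_l)$. Given $n_j$, the condition $|b_0|\le d\varrho G$ confines $v_I$ to an interval of length $C\varrho$ on the line. This confines the offset of the hyperplane to an interval of length $C\varrho$. Since $a_j\le d\varrho$, (7) follows.

Now consider $\rho\in(\varrho/2,\varrho]$, where $\varrho=k^{-1-s}$ and $s\ge-1$. For the first sum, (6) and (7) bound the contribution to $Z_J^*$, up to a power of $L$, by $k$ raised to

$$d-i-1-s-\sum_l(s-u_l)_+-2\sum_{l\notin J}(u_l-s)_+\ \le\ d-1-A_u(s).$$

For the second sum put $\zeta=z-s-i$. We claim $\varepsilon_I\le Ck^{-\zeta}$, which is trivial if $\zeta\le0$. Otherwise take $q_l=k^\zeta$ for $l\in J$ and $q_l=k^{(z-i-u_l)_+}$ for $l\notin J$, each rounded down to a power of two. Since $\zeta\le z+1-i$, condition (2) gives $\prod q_l\le q$. By (6), $\beta_l/q_l\le Ck^{-\zeta}$ for every $l$. The contribution to $Z_J^*$ is therefore at most $Ck^{d-i}\varrho k^{-\zeta}=Ck^{d-1-z}$. ∎

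The signs $s_I$ are dependent, but they cancel almost as well as independent signs.

**Lemma 6** *For fixed $h$, with probability at least $1-e^{-L^2}$, $|\sigma(h)|\lesssim k^{(d-1-A(u))/2}$.*

**Proof** Put $p=2\lceil L^2\rceil$ and $R=L^6/k$. Suppose $v_1,\dots,v_p\in\Omega$ and $v_1$ is *isolated*, meaning that it is at least $R$ away from the others. A constant fraction of the directions $n$ have both $|n\cdot v_1|\le r_0$ and $|n\cdot(v_1-v_i)|\ge cR/p$ for all $i>1$. For such a direction, offsets within $cR/p$ of $n\cdot v_1$ give hyperplanes that meet $\Omega$. Passing the offset through $n\cdot v_1$ changes the sign at $v_1$ alone. Consequently

$$\prod_i\operatorname{sgn}\ell(v_i)\ \text{ takes each of the values }\pm1\text{ with probability at least }cR/p.\tag{8}$$

Its expectation is thus at most $1-cR/p$ in absolute value. This remains true if the product is replaced by zero on any event.

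Write $c_I=\sigma_I(h)$ for admissible $I$ and $c_I=0$ otherwise, and expand $\mathbf E(\sum_Is_Ic_I)^p$. In each term, condition on the at most $pd$ hyperplanes in its tuples. If one of the vertices is isolated, the other hyperplanes, of which there are at least $k/2$, contribute a factor of at most $e^{-ckR/p}\le e^{-cL^4}$. There are only $e^{O(L^3)}$ terms, so these cases contribute at most $1$ in total.

If no vertex is isolated, join vertices at distance less than $R$. The resulting graph on the $p$ positions has a spanning forest of stars, each with at least two members. There are at most $p^p$ such forests. Let $\Delta\ge1$ bound the number of admissible vertices in any ball of radius $R$. Since $|c_I|\le1$, a star with $j$ members contributes at most

$$\Delta^{j-2}\sum_{|v_I-v_{I'}|<R}|c_Ic_{I'}|\le\Delta^{j-1}\sum_Ic_I^2 .$$

Therefore

$$\mathbf E\,\sigma(h)^p\le1+p^p\,\mathbf E\Big[\Delta^p\Big(1+\sum_Ic_I^2\Big)^{p/2}\Big].$$

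By Chernoff's inequality and a covering argument, every ball of radius $R$ centered in $\Omega$ meets at most $CL^6$ hyperplanes, except with probability $e^{-L^4}$. Then we can take $\Delta\lesssim1$. By (5) and Lemma 5, $\sum c_I^2\lesssim k^{d-1-A(u)}$ with the same exceptional probability. The bracket is always at most $e^{O(L^3)}$, so the exceptional events are negligible. Markov's inequality completes the proof. ∎

Different classifiers call for grids of different shapes, so the weights on the sample must integrate accurately on all such grids at once. We obtain them by correcting errors on fresh batches of points, an idea due to Gross [6]. The variance calculation follows Owen's analysis of scrambled nets [12].

**Lemma 7** *Let $q\le m$ be a power of two. From at least $qL^C$ independent uniform points in $[0,1)^d$ one can construct a random probability measure $\nu$ whose mean is Lebesgue measure and which is supported on the points with probability at least $1-e^{-L^2}$. Moreover, if $|h|\le1$ and $\bar h$ is obtained by averaging $h$ over the cells of a dyadic product grid with at most $q$ cells, then*

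$$\operatorname{Var}\nu(h)\le C\|h-\bar h\|_2^2/q+e^{-L^2}.$$

**Proof** Let $U$ be the span of the indicators of the dyadic boxes of volume $1/q$. Then $\dim U\le q(1+\log_2q)^d\lesssim q$. Let $\Pi$ be the orthogonal projection onto $U$, with kernel $\mathcal K$, through which it also acts on measures.

A *swap* exchanges the two halves of a dyadic interval in one coordinate. Swaps preserve $U$ and Lebesgue measure, and the group they generate acts transitively on the dyadic boxes of any given shape. It follows that $\mathcal K(x,x)=\dim U$ and $|\mathcal K|\le\dim U$.

Put $T=\lceil L^2\rceil$. Form two halves, each made of $T$ batches of $b$ points. For a fixed $g\in U$ and a batch $X_1,\dots,X_b$, let $\mu_g=b^{-1}\sum_ig(X_i)\delta_{X_i}$. At each point, $\Pi\mu_g$ has mean $g$ and variance at most $\|g\|_\infty^2\dim U/b$. Functions in $U$ are constant on each of $q^d$ cells. Bernstein's inequality and a union bound therefore give

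$$\|g-\Pi\mu_g\|_\infty\le\|g\|_\infty/T\tag{9}$$

except with probability $e^{-L^3}$, provided $b/q$ is a large enough power of $L$.

Give every point the initial weight $1/(2Tb)$. Let $g_0$ be $\frac12$ minus the projection of the initial measure on the first half. By (9), $\|g_0\|_\infty\le1/(2T)$. For $j=1,\dots,T$, add $\mu_{g_{j-1}}$ on the $j$-th batch of the second half, and put $g_j=g_{j-1}-\Pi\mu_{g_{j-1}}$. This batch is independent of $g_{j-1}$, so (9) applies. Repeat with the two halves exchanged, again starting from the initial measure.

No correction exceeds the initial weight, so all weights are nonnegative. After normalization we obtain a probability measure with $\|\Pi\nu-1\|_\infty\le e^{-L^2}$. If any application of (9) fails, let $\nu$ be Lebesgue measure instead.

The law of $\nu$ is invariant under swaps, so its mean is Lebesgue measure. For two distinct tensor Haar functions, some swap negates one and fixes the other. Their integrals against $\nu$ are therefore uncorrelated.

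Let $\phi$ be a nonconstant Haar function with $\|\phi\|_2=1$ and support $Q$. If $|Q|>2^d/q$, then $\phi\in U$ and $|\nu(\phi)|\le e^{-L^2}$. Otherwise $\nu(Q)\le C/q$, and

$$\mathbf E\nu(\phi)^2\le|Q|^{-1}\mathbf E\nu(Q)^2\le C/q .$$

Hence $\operatorname{Var}\nu(g)\le C\|g\|_2^2/q$ for every $g\in L^2$. Apply this to $h-\bar h$, and note that $\bar h\in U$. ∎

**Proof of the upper bound in Theorem 1** Put $\eta=(km)^{-d(d+2)}$. Fix $H_0\subset H$ of size $(km)^C$ such that every $h\in H$ agrees with a member of $H_0$ on $\Omega$ outside a slab of width $\eta$. Lemmas 5 and 6 hold simultaneously on $H_0$ with probability $1-C/L$.

If $d+1$ points of $\Omega$ lie in such a slab, their simplex has volume $O(\eta)$. One of them is then within $C\eta^{1/d}$ of the affine hull of its predecessors. So, except with probability $C/(km)$, no such slab contains more than $d$ sample points.

*Large samples.* Let $C_1$ be a large constant and suppose $m\ge L^{C_1}k^d$. Define $\lambda'$ by $k^{d+\lambda'}=m/L^{C_1}$. Take $(u,z)$ from Lemma 1(c) for $\lambda'$, and put $V=k^{d-1-F(\lambda')}\ge1$. Feasibility gives $m\prod_la_l\ge L^{C_1-d}q$.

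Condition on the hyperplanes. Each clean box consists of $2^d$ orthants $O$, on each of which $f$ has a constant value $f(O)$. The restriction of $2^d|\sigma_I|$ to $O$ is a probability measure with density at most $C/\prod a_l$. By rejection sampling and Chernoff's inequality, the sample supplies at least $cL^{C_1-d}q$ draws from each of these measures, except with probability $e^{-L^2}$. Given which sample indices are accepted for which orthants, all the draws are independent.

Map each orthant to the unit cube by the distribution functions of its coordinates $|t_l|$, and apply Lemma 7. We obtain independent measures $\nu_O$. The signed measure

$$\sigma'=\sum_O2^{-d}f(O)\,\nu_O$$

has mean $\sigma$, has the sign of $f$, and has total variation at least $ck^d$. It is supported on the sample except with probability $Ck^de^{-L^2}$.

Fix $h\in H_0$ and a $q_1\times\dots\times q_d$ grid on an orthant. We claim that the cells cut by the boundary of $h$ have mass at most $C\max_l\beta_l/q_l$. Choose $j$ with $\beta_j=1$, and consider a column of cells in direction $j$, with side lengths $\omega_l$ in the other coordinates $t_l$. Within this column the boundary confines $t_j$ to an interval of length $\sum_{l\ne j}\beta_l\omega_l$. The cut cells thus have relative mass at most $C\sum_{l\ne j}\beta_l\omega_l+2/q_j$. The columns have equal mass and the average of $\omega_l$ is $1/q_l$, which proves the claim.

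Untouched boxes contribute no variance. By Lemmas 5 and 7, and because $B_u(z)=F(\lambda')$,

$$\operatorname{Var}\sigma'(h)\lesssim1+k^{d-1-z}/q\lesssim V .$$

The summands are bounded, so Bernstein's inequality and Lemma 6 give $|\sigma'(h)|\lesssim\sqrt V$ simultaneously on $H_0$. Each sample point has weight at most $1$, so the bound extends to $H$. Use the normalization of $|\sigma'|$ as $P$ in (1). By Lemma 1(b),

$$\Gamma\lesssim\sqrt V/k^d=k^{-(d+1+F(\lambda'))/2}\lesssim1/N .$$

*Small samples.* Suppose $m<L^{C_1}k^d$, so that $N\approx m^{(d+1)/(2d)}$. Take $u=0$, for which $A(u)=0$, and let $\mu$ be the normalization of $|\sigma|$. Its density is $\lesssim1$, so Lemma 6 extends from $H_0$ to give

$$\sup_{h\in H}\Big|\int fh\,d\mu\Big|\lesssim k^{-(d+1)/2}.\tag{10}$$

Put $N_0=m^{(d+1)/(2d)}/L^{C_2}$ and suppose $\Gamma\ge1/N_0$. By (1), some $g\in N_0\operatorname{co}(H)$ has $y_ig(x_i)\ge1$ for all $i$. Apply Lemma 2 with $\theta=t/N_0$ and $\tau=(1-t)/N_0$, for $t=\frac12,1,2,\dots$ up to $2N_0$. For uniform $X$ this yields

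$$\mathbf E\big(\tfrac12-f(X)g(X)\big)_+\le\sum_t2t\,\mathbf P[fg\le1-t]\lesssim N_0^{2d/(d+1)}/m .$$

If $C_2$ is large, the bound on the density of $\mu$ now gives $\int fg\,d\mu\ge\frac14$. By (10), $N_0\gtrsim k^{(d+1)/2}\gtrsim m^{(d+1)/(2d)}$, with powers of $L$ that do not depend on $C_2$. For large $C_2$ this is a contradiction. Hence $\Gamma<1/N_0\lesssim1/N$. ∎

## 5 Convergence Rates and Uniform Weights

We now apply Theorem 1 to boosting. If every weak classifier has error at most $\frac12-\gamma$, then after $T$ rounds of AdaBoost the fraction of training margins at most $\theta<\gamma$ is bounded by $\big((1-2\gamma)^{1-\theta}(1+2\gamma)^{1+\theta}\big)^{T/2}$ [13]. For $\gamma\le\frac14$ and $\theta=\gamma/2$, this is at most $e^{-\gamma^2T/2}$.

**Theorem 2** *In the model of Section 2, let $m\ge k^d$. Run AdaBoost for $T\ge L^CN^2$ rounds, choosing in each round a linear classifier of least weighted error. With probability at least $1-C/L$, the resulting vote $v$ satisfies*

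$$\mathbf P[f(X)v(X)\le0]\lesssim\frac{N^{2d/(d+1)}}m\le\Big(\frac{k^d}m\Big)^{1/3}.$$

**Proof** By Theorem 1, every round has advantage at least some deterministic $\gamma\approx1/N$. After $T$ rounds, all training margins therefore exceed $\gamma/2$. The first inequality is Lemma 2 with $\tau=0$, and the second is Lemma 1(b). ∎

**Remark 1** The margin bound used in [8] is informative only when $m\Gamma^2$ is large. In the plane, Corollary 1 shows that this requires $m\gtrsim k^4$, the square of the number of regions. Theorem 2 needs only $m\ge L^Ck^2$.

Finally, consider the best correlation under uniform weights, $\Gamma_0=\max_{h\in H}m^{-1}\sum_iy_ih(x_i)$. Apart from a rebalancing of the two classes, this is the quantity simulated in [8].

**Theorem 3** *In the model of Section 2, $(\mathbf E\Gamma_0^2)^{1/2}\approx k^{-d/2}+m^{-1/2}$.*

**Proof** If $k<L^7$, use $\Gamma\le\Gamma_0\le1$ and Theorem 1. Otherwise take $p$ and $R$ as in Lemma 6 and condition on the sample points. Except with probability $e^{-L^2}$, the largest number $\Delta$ of them within $R$ of a sample point is $\lesssim1+mk^{-d}$.

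Expand the $p$-th moment of $\sum_iy_ih(x_i)$. By (8), the terms with an isolated point contribute at most $1$. A star with $j\ge2$ members can be placed in at most $m\Delta^{j-1}\le(m\Delta)^{j/2}$ ways. The moment is therefore at most $1+p^p(m\Delta)^{p/2}$. Passing through $H_0$ as before gives $\Gamma_0\lesssim\sqrt{\Delta/m}$, except with probability $C/(km)$. This proves the upper bound.

For the lower bound use $\Gamma_0\ge|m^{-1}\sum_iy_i|$. By Crofton's formula, a random hyperplane separates $x,x'\in\Omega$ with probability $c_0|x-x'|$, where $c_0<1$ depends on $\Omega$. Hence $\mathbf Ef(x)f(x')=(1-2c_0|x-x'|)^k$. Integrating over $x$ and $x'$ gives

$$\mathbf E\Gamma_0^2\ge\frac1m+\Big(1-\frac1m\Big)\big(ck^{-d}-e^{-ck}\big).\qquad∎$$

## 6 Discussion

We have determined, up to polylogarithmic factors, how well linear classifiers serve as weak learners on the random partitions of Mannor and Meir. While the sample is smaller than the number of regions, the edge is no better than what can be guaranteed for arbitrary labels. Beyond that point the structure of the partition enlarges it enough for boosting to generalize. On large samples the edge is about $1/M$, while the correlation under uniform weights is about $M^{-1/2}+m^{-1/2}$. The second term offers an explanation of the additive constant in their fitted curve. Neither quantity has the exponent $3$.

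The results concern fixed dimension, random hyperplanes and uniformly sampled points, with only the weights chosen adversarially. They do not settle the conjecture of [8] for arbitrary partitions and distributions. We have not identified the powers of $\ln(km)$, and in particular we do not claim that the edge stays bounded away from zero when $k$ is fixed and $m\to\infty$. Nor do we claim that the rate in Theorem 2 is optimal.
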